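\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\D}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\bar{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{When Does a Principal Benefit from Bias?\\ Delegation and the Elasticity of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal delegates a decision to an agent whose hidden effort is his probability of learning the state. Ball and Gao showed that, with quadratic losses, a symmetric prior, and sufficiently responsive effort, the principal prefers a small constant bias to none. We find the sharp threshold for quadratic losses. For any continuous, positive density on a compact interval, a small bias of suitable sign is beneficial if the odds of learning have elasticity above one in the return to learning, evaluated at the effort of an unrestricted, unbiased agent. If the elasticity is at most one from that effort upward and the density is log-concave, then every nonzero constant bias is harmful, even when lotteries are allowed. We extend the small-bias analysis to nonquadratic utilities. Under a regularity condition, we also show that when delegation is valuable, the optimal stochastic mechanism excludes a gap and caps the expected decision.
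\end{abstract}

\newpage
\section{Introduction}

An expert has to work for his information. The person who appoints him must therefore consider both how he will decide and how hard he will investigate. An expert who shares her preferences is ideal on the first count. He need not be ideal on the second.

\citet{BG} make this point in a model of delegation. A principal (she) commits to a set of permitted decisions. An agent (he) privately chooses, at cost $c(e)$, the probability $e$ with which he learns the state, and then he decides. Let $e_0$ be the effort of an unbiased agent with full discretion. Their Theorem~3 says that if losses are quadratic, the prior is symmetric, and
\begin{equation}\label{eq:old}
c'(e_0)/c''(e_0)>1-e_0,
\end{equation}
then the principal strictly prefers any small positive constant bias to no bias. Condition \eqref{eq:old} comes from \citet{Sz}. It ensures that the principal would restrict even an unbiased agent. The theorem leaves open what happens when any of its three hypotheses fails, and it has no converse.

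Our main result, Theorem~\ref{thm:bias}, identifies the threshold for quadratic losses. Condition \eqref{eq:old} can be weakened to
\begin{equation}\label{eq:new}
c'(e_0)/c''(e_0)>e_0(1-e_0).
\end{equation}
This says that the odds of learning, $e/(1-e)$, have elasticity above one in the return to learning. Symmetry can be dropped if the principal may choose the sign of the bias. Conversely, suppose that the prior is log-concave and that the elasticity is at most one at every effort $e\ge e_0$. Then every nonzero constant bias, of any size, makes the principal strictly worse off, even if she can offer lotteries. For log-concave priors and nonincreasing elasticities, \eqref{eq:new} is therefore necessary and sufficient for some constant bias to be beneficial. For the cost function in Ball and Gao's running example, \eqref{eq:old} holds only when information is cheap, whereas \eqref{eq:new} always holds.

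Theorem~\ref{thm:general} treats nonquadratic utilities. Outside a knife-edge case, it determines whether arbitrarily small constant biases are beneficial, given the solution of the unbiased problem. In particular, if the principal's favorite decision is strictly convex or strictly concave in the state, then some bias is beneficial for every cost function in the model.

Our method also extends Ball and Gao's characterization of optimal delegation. They find that an optimal delegation set has one of three forms. Theorem~\ref{thm:menu} allows lotteries and weakens their main distributional assumption. If delegation is valuable, the optimum then has a single form: a gap around the agent's ex ante favorite decision, and a cap on the \emph{expected} decision. Their high-point sets are never optimal in this larger class.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:problems} states the players' problems. Section~\ref{sec:delegation} solves for the optimal mechanism. Section~\ref{sec:bias} compares agents. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

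\subsection{Related literature}

Delegation to an informed agent was introduced by \citet{Ho}; see \citet{AM} and \citet{AB} for general treatments. Our model is that of \citet{BG}, who combine the preferences of \citet{KK} with the learning technology of \citet{Sz}.\footnote{Statement numbers for \citet{BG} refer to the arXiv version of November 2023.} Szalay shows that a gap can motivate an unbiased agent. \citet{Se} shows that a gap can correct the decision of a biased agent who is uninformed with exogenous probability. Ball and Gao prove their bias theorem by translating Szalay's optimal set, a device that we also use. Their argument needs a gap to be optimal at zero bias. We reach the lower threshold \eqref{eq:new} by opening the gap and introducing the bias together.

Stochastic delegation to an informed agent is studied by \citet{KM}, \citet{KMS}, and \citet{Kl}. From Kleiner we take the description of a mechanism as a convex function lying below the full-discretion payoff; see also \citet{AU}. With hidden effort, the principal's payoff is not linear in this function. We use a single-crossing replacement argument in the spirit of \citet{In}. The lottery in our optimal mechanism resembles the stochastic veto of \citet{HL}, whose agent is informed from the outset.

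Misaligned beliefs or preferences also encourage learning in \citet{CK}, \citet{BW}, \citet{ASS}, and \citet{IMSS}. Those papers study other protocols or other learning technologies.

\section{Model}\label{sec:model}

\subsection{Delegation setting}

The decision is $y\in\R$. The state $\theta$ has distribution $F$, mean $\mu$, and a density $f$ that is continuous and strictly positive on its support $\Theta=[\lo,\hi]$. We set $f=0$ outside $\Theta$.

The principal first commits to a menu of options. The agent then chooses effort $e\in[0,1)$ at cost $c(e)$. With probability $e$, independently of $\theta$, he observes $\theta$. With probability $1-e$, he observes nothing. Finally, he picks an option. His effort and his observation are private.

The cost $c$ is continuously differentiable, with $c(0)=c'(0)=0$ and $c'(e)\to\infty$ as $e\uparrow1$. On $(0,1)$, it has a continuous, strictly positive second derivative.

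\subsection{Decision preferences}

The players' utilities are
\[
u_P(y,\theta)=\theta y+a(y),\qquad u_A(y,\theta)=(\theta+b(\theta))y+a(y).
\]
Here $a$ is twice continuously differentiable with $a''<0$, and the bias $b$ is continuously differentiable with $b'>-1$. \emph{Quadratic losses} means $a(y)=-y^2/2$. A different scale for the utilities can be absorbed into $c$.

Call $t(\theta)=\theta+b(\theta)$ the informed agent's \emph{type}. It ranges over an interval $T=[\underline t,\bar t]$. An uninformed agent behaves as type $t_A=\E[t(\theta)]$. We assume that $\Theta$ and $T$ lie in the open interval $I=-a'(\R)$. For $t\in I$, let
\[
v(t)=\max_{y}\,[ty+a(y)].
\]
The maximizer is $v'(t)$, and $v''$ is continuous and strictly positive. The players' ex ante favorite decisions are $y_{P,0}=v'(\mu)$ and $y_{A,0}=v'(t_A)$.

A random decision $\tilde y$ affects payoffs only through the pair $(y,\alpha)=(\E\tilde y,\E a(\tilde y))$. The attainable pairs are exactly those with $\alpha\le a(y)$. A \emph{menu} is a nonempty closed set of such pairs. Menus represent stochastic mechanisms in which the agent reports after experimenting. A \emph{delegation set} is a nonempty closed set $D\subseteq\R$, identified with the menu $\{(y,a(y)):y\in D\}$. Allowing unbounded sets is harmless, since only a bounded part of any set is ever chosen.

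\section{The players' optimization problems}\label{sec:problems}

\subsection{Agent's problem}

A menu $M$ gives type $t\in I$ the payoff
\[
U_M(t)=\max_{(y,\alpha)\in M}\,[ty+\alpha].
\]
The maximum is attained (Appendix~\ref{app:bounds}), and ties are resolved in favor of the principal. The function $U_M$ is convex and lies below $v$. The mean decision chosen by type $t$ is a subgradient of $U_M$ at $t$. Two menus are \emph{equivalent} if they give the same payoff to every type in $T$.

The agent's return to learning is
\[
\D_A(M)=\E[U_M(t(\theta))]-U_M(t_A)\ge0.
\]
He chooses effort $\hat e(\D_A(M))$, where $\hat e=(c')^{-1}$. The function $\hat e$ is continuous and strictly increasing, and it is continuously differentiable on $(0,\infty)$.

\subsection{Principal's problem}

Let $u_{P,1}(M)$ and $u_{P,0}(M)$ be the principal's expected payoffs when the agent is informed and uninformed, respectively. She maximizes
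\[
\Pi(M)=(1-e)\,u_{P,0}(M)+e\,u_{P,1}(M),\qquad e=\hat e(\D_A(M)).
\]
By deciding alone she obtains $v(\mu)$, which is an upper bound on $u_{P,0}(M)$. Delegation is \emph{valuable} if $\Pi(M)>v(\mu)$ for some menu $M$.

\section{Optimal delegation}\label{sec:delegation}

\subsection{Gaps and caps}

Fix a payoff $u\le v(t_A)$ for the uninformed agent. Let $y_0(u)\le y_1(u)$ be the solutions of $t_Ay+a(y)=u$. The \emph{gap set}
\[
G(u)=(-\infty,y_0(u)]\cup[y_1(u),\infty)
\]
forbids exactly the decisions that would give him more than $u$. The gap is \emph{proper} if $u<v(t_A)$. If $u=v(t_A)$, the agent has full discretion.

Let $a_u(y)=\min\{a(y),u-t_Ay\}$. This is the highest expected value of $a$ among lotteries over $G(u)$ with mean $y$. Capping that mean at $q$ gives the menu
\[
S(u,q)=\{(y,a_u(y)):y\le q\}.
\]
If the gap is proper and $q\ge y_0$, this menu has one of three descriptions.
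\begin{enumerate}[label=\Roman*.]
\item If $q\ge y_1$, it is equivalent to the \emph{hollow} set $(-\infty,y_0]\cup[y_1,q]$.
\item If $q=y_0$, it is the \emph{interval} $(-\infty,y_0]$.
\item If $y_0<q<y_1$, it is equivalent to an interval with a right of \emph{appeal}. The agent may take any decision up to $y_0$, or he may request $y_1$. A request is granted with probability $(q-y_0)/(y_1-y_0)$. If it is denied, the decision is $y_0$.
\end{enumerate}

The following lemma compares these menus with arbitrary ones.

\begin{lem}[Single crossing]\label{lem:cross}
Let $u\le v(t_A)$. Let $U\colon I\to\R$ be convex, with $U\le v$ and $U(t_A)\le u$. Write $d_q=U_{S(u,q)}-U$.
\begin{enumerate}[label=(\roman*)]
\item $U\le U_{G(u)}$.
\item If $d_q(t)<0$, then $d_q(t')<0$ for all $t'>t$.
\item For each $t^*\in I$, there is a cap $q$ such that $d_q(t)\ge0$ for $t\le t^*$ and $d_q(t)\le0$ for $t\ge t^*$.
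\end{enumerate}
\end{lem}

\subsection{Unbiased-agent benchmark}

Without bias, a cap serves no purpose. For delegation sets, the next result is essentially due to \citet{Sz}.

\begin{lem}[Unbiased agent]\label{lem:unbiased}
If $b=0$, then some gap set $G(u)$ is optimal among all menus.
\end{lem}

The unbiased problem is thus a maximization over the single number $u$. Either some proper gap is optimal, or full discretion is the only optimal gap set.

\subsection{Structure of optimal delegation}

Let $B=b/(1+b')$. In this subsection only, suppose that $Bf$ is continuously differentiable on $\Theta$, put $w=1+(Bf)'/f$, and assume the following.
\begin{enumerate}[label=R\arabic*.]
\item If $\theta<\theta'$ and $w(\theta)\le0$, then $w(\theta')<w(\theta)$.
\item $b(\lo)\ge0$, $b(\hi)>0$, and $\E[b(\theta)]>0$.
\end{enumerate}
Condition R2 is Ball and Gao's assumption A2. Their assumption A1 requires $w>0$ everywhere, in which case R1 holds vacuously. Condition R1 also holds for a positive constant bias of any size if $f$ is continuously differentiable and strictly log-concave. Their assumptions A1--A3 together imply that delegation is valuable.

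\begin{thm}[Optimal menu]\label{thm:menu}
Assume R1 and R2, and suppose that delegation is valuable. An optimal menu exists. Every optimal menu is equivalent to $S(u,q)$ for some $u<v(t_A)$ and $q\ge y_0(u)$. If $\E[\theta\mid t(\theta)>t_A]\ge t_A$, then $q\ge y_1(u)$, so a hollow delegation set is optimal among all menus.
\end{thm}

The last inequality is the low-bias condition of Ball and Gao's Theorem~2. When it holds, lotteries add nothing.

Besides hollow sets and intervals, their characterization includes \emph{high-point} sets. Such a set consists of an interval and an isolated decision above $v'(\bar t)$. The informed agent takes this decision with positive probability, and the uninformed agent strictly prefers the top of the interval.

\begin{cor}[High points]\label{cor:high}
Under the hypotheses of Theorem~\ref{thm:menu}, no high-point set is an optimal menu. If a high-point set is optimal among delegation sets, then an interval with a right of appeal is strictly better than every delegation set.
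\end{cor}

A high point rewards learning while keeping high decisions rare. It keeps them rare by making them extreme, which hurts both players. An appeal keeps them rare by rationing.

\section{Principal's preferences over the agent}\label{sec:bias}

From now on, the bias is a constant $\beta$ of either sign. We do not impose R1 or R2. Let $V(\beta)$ be the supremum of the principal's payoff. All results in this section hold whether the supremum is taken over delegation sets or over menus: our lower bounds use delegation sets, and our upper bounds cover all menus. A bias $\beta$ is \emph{beneficial} if $V(\beta)>V(0)$ and \emph{harmful} if $V(\beta)<V(0)$.

An unbiased agent with full discretion has return $\D_0=\E[v(\theta)]-v(\mu)>0$ and chooses effort $e_0=\hat e(\D_0)$. Define
\[
\eta=\D_0\,\hat e'(\D_0)=\frac{c'(e_0)}{c''(e_0)},\qquad \eps(e)=\frac{c'(e)}{e(1-e)\,c''(e)}.
\]
Thus $\eps(e)$ is the elasticity of the odds $\hat e/(1-\hat e)$ with respect to the return to learning, at effort $e$. Condition \eqref{eq:old} reads $\eps(e_0)>1/e_0$, and \eqref{eq:new} reads $\eps(e_0)>1$.

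\subsection{Quadratic losses}

\begin{thm}[Threshold for benefiting from bias]\label{thm:bias}
Suppose that losses are quadratic.
\begin{enumerate}
\item If $\eps(e_0)>1$, then for at least one sign, all sufficiently small biases of that sign are beneficial. This holds for both signs if $f$ is symmetric, or if full discretion is optimal for an unbiased agent.
\item If $\eps(e_0)<1$, then there are arbitrarily small beneficial biases if and only if a proper gap is optimal for an unbiased agent. If no proper gap is optimal, all sufficiently small nonzero biases are harmful.
\item If $f$ is log-concave and $\eps(e)\le1$ for all $e\ge e_0$, then full discretion is optimal for an unbiased agent, and every bias $\beta\ne0$ is harmful.
\end{enumerate}
\end{thm}

Parts 1 and 3 immediately give an exact condition on the primitives.

\begin{cor}[Exact condition]\label{cor:exact}
Suppose that losses are quadratic, $f$ is log-concave, and $\eps$ is nonincreasing. Some constant bias is beneficial if and only if $c'(e_0)/c''(e_0)>e_0(1-e_0)$.
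\end{cor}

For intuition, give an agent with a small bias $\beta\ge0$ a gap of small radius $r$ around $\mu+\beta$. The gap raises his return to learning by about $r^2/2$. If he remains uninformed, he chooses $\mu+\beta-r$. If he learns the state, the gap rarely matters. Relative to an unbiased agent with full discretion, twice the change in the principal's payoff is approximately
\[
\eta r^2-(1-e_0)(\beta-r)^2-e_0\beta^2 .
\]
At $\beta=0$, this is positive exactly under \eqref{eq:old}. But the best bias for a given gap is $\beta=(1-e_0)r$, which yields $[\eta-e_0(1-e_0)]r^2$. The bias cancels the average error created by the gap, so the principal pays only for the variance of that error.

Two families of costs illustrate the theorem. The running example of \citet{Sz} and \citet{BG} has $c'(e)=-\kappa\log(1-e)$. Condition \eqref{eq:old} holds only if $\kappa<\D_0$. But $\eps(e)=-\log(1-e)/e>1$ for all $e$, so some bias is beneficial for every $\kappa$ and every prior. Next, let $c'(e)=\kappa\,(e/(1-e))^{1/p}$ with $p>0$, so that $\eps\equiv p$. For every $\kappa$ and every log-concave prior, some bias is beneficial if and only if $p>1$.

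Part 3 requires a global argument, because a large bias could be combined with a wide gap, a tight cap, or lotteries. The key step is an inequality for log-concave priors (Lemma~\ref{lem:key}). It limits how far a menu that punishes the uninformed agent can shift the informed agent's average decision, relative to the loss that it imposes on him.

The qualifications in parts 1 and 3 cannot simply be removed.

\begin{prop}[Role of the prior]\label{prop:limits}
Suppose that losses are quadratic.
\begin{enumerate}
\item If $f$ is affine and strictly increasing on $\Theta$, there is a cost function satisfying \eqref{eq:old} for which all sufficiently small positive biases are harmful.
\item For every cost function, there is a symmetric density for which some bias is beneficial.
\end{enumerate}
\end{prop}

Thus, without symmetry, the sign of the bias cannot be prescribed. Without a shape restriction on the prior, no condition on costs makes every bias harmful.

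\subsection{General utilities}

For general $a$, define
\[
\gamma=\E[v'(\theta)]-v'(\mu),\qquad \rho=\frac{\E[v''(\theta)]}{v''(\mu)}.
\]
With quadratic losses, $\gamma=0$ and $\rho=1$.

\begin{thm}[Value of a small bias]\label{thm:general}\leavevmode
\begin{enumerate}
\item Suppose that a proper gap is optimal for an unbiased agent, or that $\gamma\neq0$. Then there are a sign and a constant $C>0$ such that $V(\beta)\ge V(0)+C|\beta|$ for all sufficiently small $\beta$ of that sign.
\item Otherwise, $\eta\le1-e_0$ and
\begin{equation}\label{eq:limit}
\lim_{\beta\to0}\frac{V(\beta)-V(0)}{\beta^2}
=\frac{v''(\mu)}{2}\left[\frac{\eta-e_0(1-e_0)}{1-e_0-\eta}+(\eta-e_0)(\rho-1)\right],
\end{equation}
where the right side is $+\infty$ if $\eta=1-e_0$.
\end{enumerate}
\end{thm}

This settles whether arbitrarily small biases are beneficial, except when the limit in \eqref{eq:limit} is zero.

The two conditions in part 1 reflect different forces. With a proper gap, the uninformed agent is indifferent between its endpoints. The principal can use the lower endpoint against an upward bias and the upper endpoint against a downward bias, and one of these two combinations must be profitable. When $\gamma\ne0$, a bias changes the agent's stake in learning at first order, an effect related to those in \citet{CK} and \citet{BW}. By Jensen's inequality, $\gamma\neq0$ whenever the principal's favorite decision $v'(\theta)$ is strictly convex or strictly concave in $\theta$.

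\section{Conclusion}\label{sec:conclusion}

With quadratic losses, the benefit from a constant bias turns on whether the odds of learning are elastic. A gap and a bias can be profitable together even when neither is profitable alone. Since payoffs are linear in the state, Section~\ref{sec:bias} also applies when a successful experiment produces only a noisy signal. One reads $\theta$ as the resulting posterior mean and imposes our assumptions on its density.

Our converse for large biases requires quadratic losses, a log-concave prior, and a bound on the elasticity at all efforts above $e_0$. We do not have an exact condition for large biases in general. We have also kept the success-or-failure technology, so Ball and Gao's question about flexible information acquisition is not answered here.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, let $h(\D)=\D\,\hat e(\D)$. This function is continuous and strictly increasing.

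\subsection{Preliminary bounds}\label{app:bounds}

Let $L\subset I$ be a compact interval containing $\Theta\cup T$. Choose $\delta>0$ such that the closed $\delta$-neighborhood of $L$ lies in $I$, and let $C$ be the maximum of $v$ on that neighborhood. Every attainable pair satisfies $(t\pm\delta)y+\alpha\le C$ for $t\in L$, so $\delta|y|\le C-ty-\alpha$. Hence there is a constant $K$, depending only on $a$ and $L$, such that for all $t,t'\in L$,
\[
|y|\le K(C-ty-\alpha),\qquad C-t'y-\alpha\le K(C-ty-\alpha).
\]
The first inequality shows that the agent's objective has compact upper level sets on any menu. His maximum is therefore attained. Writing $u=U_M(t_A)$, the two inequalities also give
\begin{equation}\label{eq:bounds}
\Pi(M)\le C-\frac{C-u}{K},\qquad C-U_M(t)\le K(C-u),\qquad |y|\le K^2(C-u),
\end{equation}
for every $t\in L$ and every pair $(y,\alpha)\in M$ that is optimal for $t$. In particular, a lower bound on $\Pi(M)$ gives a lower bound on $u$.

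The function $a_u$ is affine on $[y_0,y_1]$ and equals $a$ on $G(u)$. Therefore $U_{G(u)}(t)=\max_y[ty+a_u(y)]$. Since $|a_u-a_{u'}|\le|u-u'|$, we obtain
\begin{equation}\label{eq:lip}
|U_{G(u)}-U_{G(u')}|\le|u-u'|,\qquad |U_{S(u,q)}-U_{S(u',q)}|\le|u-u'|.
\end{equation}

\subsection{Proof of Lemma \ref{lem:cross}}

(i) Let $t_i=-a'(y_i(u))$, so that $t_0\le t_A\le t_1$. Outside $(t_0,t_1)$, we have $U_{G(u)}=v\ge U$. On each of $[t_0,t_A]$ and $[t_A,t_1]$, the function $U_{G(u)}$ is affine and is at least $U$ at both endpoints. Convexity of $U$ gives the claim.

(ii) Let $t_q=t_A$ if $q\in[y_0,y_1]$, and let $t_q=-a'(q)$ otherwise. Then $q$ maximizes $t_qy+a_u(y)$ over $\R$. For $t\le t_q$, the cap does not reduce the agent's payoff, so $d_q(t)\ge0$ by (i). For $t\ge t_q$, we have $U_{S(u,q)}(t)=tq+a_u(q)$, so $d_q$ is concave there. A concave function that starts nonnegative stays negative once it becomes negative.

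(iii) As a function of $q$, the number $d_q(t^*)$ is continuous and nondecreasing. It tends to $-\infty$ as $q\to-\infty$, and by (i) it is nonnegative for large $q$. Let $q$ be its smallest zero. By (ii), $d_q(t)\ge0$ for $t\le t^*$. Also by (ii), $d_{q'}(t)<0$ for all $q'<q$ and $t\ge t^*$. Let $q'\uparrow q$. \qed

\subsection{Proof of Lemma \ref{lem:unbiased}}

If $b=0$ and $u=U_M(\mu)$, then $\Pi(M)=u+h(\E[U_M(\theta)]-u)$. By Lemma~\ref{lem:cross}(i), this is at most $\Pi(G(u))$. By \eqref{eq:lip} and \eqref{eq:bounds}, $\Pi(G(u))$ is continuous on $(-\infty,v(\mu)]$ and tends to $-\infty$ as $u\to-\infty$. It therefore has a maximizer. \qed

\subsection{Proof of Theorem \ref{thm:menu} and Corollary \ref{cor:high}}

In almost every state, an informed agent gives the principal $U_M(t(\theta))-b(\theta)U_M'(t(\theta))$. The subtracted term equals $B(\theta)\,(U_M\circ t)'(\theta)$. Integrating by parts, as in Lemma~2 of \citet{BG}, gives
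\begin{equation}\label{eq:rep}
u_{P,1}(M)=\E[w(\theta)U_M(t(\theta))]+B(\lo)f(\lo)U_M(\underline t)-B(\hi)f(\hi)U_M(\bar t).
\end{equation}

Fix a menu $M$ with $\Pi(M)>v(\mu)$. Then $M$ induces positive effort, and $u_{P,1}(M)>u_{P,0}(M)$. Consequently, a menu with weakly higher values of $\D_A$, $u_{P,0}$, and $u_{P,1}$ is weakly better than $M$. It is strictly better if one of the three values is strictly higher. Put $u=U_M(t_A)$ and $d_q=U_{S(u,q)}-U_M$.

\paragraph{Choosing the cap.} We find $q$ such that
\begin{equation}\label{eq:improve}
\D_A(S(u,q))\ge\D_A(M),\qquad u_{P,1}(S(u,q))\ge u_{P,1}(M),
\end{equation}
with the second inequality strict unless $d_q=0$ on $T$.

Let $\theta^*$ be the smallest state with $w\le0$, or $\hi$ if there is none. By R1, $w>0$ below $\theta^*$ and $w<0$ above $\theta^*$. Take $q$ from Lemma~\ref{lem:cross}(iii), with $t^*=t(\theta^*)$. By \eqref{eq:rep} and R2, the second inequality in \eqref{eq:improve} holds, with the required strictness. If the first also holds, we keep this $q$.

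Otherwise, raise $q$ until the first inequality is an equality. This is possible by continuity, since for large $q$ we have $d_q\ge0$ on $T$ and $d_q(t_A)=0$. At the new cap, we still have $d_q(t)\ge0$ for $t\le t^*$, and
\[
\E[d_q(t(\theta))]=d_q(t_A)\le0.
\]
Suppose that $d_q$ does not vanish identically on $T$. Then it is negative somewhere in $T$. By Lemma~\ref{lem:cross}(ii), there is $s\in[\theta^*,\hi)$ such that $d_q\circ t$ is nonnegative on $[\lo,s]$ and negative on $(s,\hi]$. By R1, $w(s)\le0$, and $w-w(s)$ is positive below $s$ and negative above $s$. Thus
\[
\E[w(\theta)d_q(t(\theta))]>w(s)\E[d_q(t(\theta))]\ge0.
\]
The changes in both boundary terms of \eqref{eq:rep} are nonnegative. This proves \eqref{eq:improve}.

\paragraph{The uninformed decision.} Let $(y,\alpha)$ be the uninformed choice from $M$. Since $u=t_Ay+\alpha\le t_Ay+a(y)$, we have $y\ge y_0=y_0(u)$. Hence
\[
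u_{P,0}(M)=u-\E[b(\theta)]\,y\le u-\E[b(\theta)]\,y_0=\mu y_0+a(y_0).
\]
There are three cases.
\begin{enumerate}
\item If $q\ge y_0$, the uninformed agent chooses $y_0$ from $S(u,q)$. So $u_{P,0}$ weakly rises.
\item If $y_{P,0}\le q<y_0$, then $S(u,q)=(-\infty,q]$ and he chooses $q$. By concavity of $\mu y+a(y)$, the payoff $u_{P,0}$ again weakly rises.
\item If $q<\min\{y_0,y_{P,0}\}$, replace $(-\infty,q]$ by $(-\infty,y_{P,0}]$, which maximizes $u_{P,0}$. This preserves \eqref{eq:improve}. Indeed, at any intermediate cap $q'$, let $t'=-a'(q')\le\mu$. The derivatives of $\D_A$ and $u_{P,1}$ in the cap are
\[
\E[(t(\theta)-t')_+]-(t_A-t')\ge0,\qquad \E[(\theta-t')\mathbf 1\{t(\theta)>t'\}]\ge0.
\]
\end{enumerate}
The intervals in cases 2 and 3 have the form $S(u',y_0(u'))$, because their caps are below $y_{A,0}$. If $d_q=0$ on $T$, then $d_q(t_A)=0$, so case 1 applies. We conclude that some menu $S(u',q')$ with $q'\ge y_0(u')$ is weakly better than $M$, and is either strictly better than $M$ or equivalent to it.

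\paragraph{Existence.} By \eqref{eq:bounds}, we may restrict $u$ to a compact interval. We may then bound $q$, since a cap above both $y_1(u)$ and $v'(\bar t)$ is irrelevant. On the region $q\ge y_0(u)$, the payoff $\Pi(S(u,q))$ is continuous, by \eqref{eq:rep} and the formula $u_{P,0}=u-\E[b(\theta)]\,y_0(u)$. It therefore has a maximizer. By the preceding steps, this maximizer is an optimal menu, and every optimal menu is equivalent to an optimal member of the family.

\paragraph{The gap is proper.} Suppose that $S(u,q)$ is optimal, with $u=v(t_A)$ and $q\ge y_{A,0}$. Lower $u$ by $\tau>0$. By \eqref{eq:lip} and \eqref{eq:rep}, effort and $u_{P,1}$ change by $O(\tau)$. The change in $u_{P,0}$ is
\[
\E[b(\theta)]\,\bigl(y_{A,0}-y_0(u-\tau)\bigr)-\tau.
\]
Divided by $\tau$, this tends to $+\infty$ as $\tau\downarrow0$, because $t_Ay+a(y)$ has derivative zero at $y_{A,0}$. Effort is below one, so $\Pi$ rises for small $\tau$. This is a contradiction.

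\paragraph{Low bias.} For $q\in(y_0,y_1)$, the payoff $u_{P,0}$ does not depend on $q$. The derivative of $\D_A$ in $q$ is $\E[(t(\theta)-t_A)_+]>0$. The derivative of $u_{P,1}$ is $\E[(\theta-t_A)\mathbf 1\{t(\theta)>t_A\}]$. If this is nonnegative, no $q\in[y_0,y_1)$ is optimal. The theorem follows.

\paragraph{High points.} Every type $t\ne t_A$ has a unique choice from $S(u,q)$. Hence $U_{S(u,q)}$ is differentiable except possibly at $t_A$. The payoff from a high-point set has a kink in $(t_A,\bar t)$, at the type that switches to the high point. Such a set is therefore not an optimal menu. If it is the best delegation set, then no delegation set is an optimal menu, so the optimal $S(u,q)$ has $y_0<q<y_1$. \qed

\subsection{Notation for constant bias}

Fix a bias $\beta$ and a menu $M$. Let $y(x)$ be the mean decision chosen by type $x+\beta$. Define the agent's loss and displacement relative to full discretion by
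\[
\phi(x)=v(x+\beta)-U_M(x+\beta)\ge0,\qquad z(x)=y(x)-v'(x+\beta).
\]
The function $\phi$ is Lipschitz on $\Theta$, and $\phi'=-z$ almost everywhere. Let
\[
\tau=\phi(\mu),\quad \ell=\E[\phi(\theta)],\quad z_0=z(\mu),\quad m=\E[z(\theta)],\quad \bar z=(1-e)z_0+em,
\]
where $e$ is the induced effort. Let $\Pi_0=v(\mu)+e_0\D_0$ be the principal's payoff from an unbiased agent with full discretion. Write $k=v''(\mu)$.

When the posterior mean of the state is $x$, the principal receives
\[
U_M(x+\beta)-\beta y(x)=v(x)-\tfrac12v''(x)\beta^2-\phi(x)-\beta z(x)+o(\beta^2).
\]
The remainder is uniform in $x\in\Theta$ and does not depend on $M$. It follows that
\begin{align}
\D_A-\D_0&=\gamma\beta+\tfrac12k(\rho-1)\beta^2+\tau-\ell+o(\beta^2),\label{eq:return}\\
\Pi-\Pi_0&=(e-e_0)\D_0-(1-e)\tau-e\ell-\beta\bar z-\tfrac12k(1-e+e\rho)\beta^2+o(\beta^2).\label{eq:payoff}
\end{align}

\begin{lem}[Stability]\label{lem:stable}
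Let $\beta_n\to0$, and let $M_n$ give the principal at least $V(0)-o(1)$ at bias $\beta_n$. Along a subsequence, $\phi_n\to v-U_G$ uniformly on $\Theta$, where $G$ is an optimal gap set for an unbiased agent.
\end{lem}

\begin{proof}
By \eqref{eq:bounds}, the convex functions $U_{M_n}$ are locally uniformly bounded on $I$, and the chosen mean decisions are bounded. Along a subsequence, $U_{M_n}$ converges locally uniformly to a convex function $U\le v$. Let $u=U(\mu)$. The principal's payoff from $M_n$ is $U_{M_n}(\mu+\beta_n)+h(\D_A(M_n))+O(\beta_n)$. Take limits and apply Lemma~\ref{lem:cross}(i) at zero bias:
\[
V(0)\le u+h(\E[U(\theta)]-u)\le u+h(\E[U_{G(u)}(\theta)]-u)\le V(0).
\]
Equality holds throughout. Thus $G(u)$ is optimal and $U=U_{G(u)}$ on $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

We prove this theorem first because Theorem~\ref{thm:bias} uses it.

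\paragraph{Part 1.} Suppose that $G(u)$ is optimal at zero bias, with $u<v(\mu)$. Hold $u$ fixed as $\beta$ varies. The endpoints of the gap solve $(\mu+\beta)y+a(y)=u$. By the implicit function theorem, they are continuously differentiable functions $y_0(\beta)<y_1(\beta)$ near zero.

In a state $\theta<\mu$, the informed agent receives $\max_{y\le y_0}[ty+a(y)]$, where $t=\theta+\beta$. This expression has continuous partial derivatives $\min\{v'(t),y_0\}$ in $t$ and $(t+a'(y_0))_+$ in $y_0$. States $\theta>\mu$ are analogous. Hence the return to learning, $\D(\beta)$, is differentiable at zero. Also $\D(0)>0$, since $U_{G(u)}$ has a kink at $\mu$. The informed agent's expected decision $\bar y(\beta)$ and the effort $e(\beta)$ are continuous.

The uninformed agent chooses $y_i$, where $i=0$ if $\beta>0$ and $i=1$ if $\beta<0$. The principal receives
\[
u+h(\D(\beta))-\beta\bigl[(1-e(\beta))y_i(\beta)+e(\beta)\bar y(\beta)\bigr]
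=V(0)+\beta\bigl[\Gamma-(1-e(0))y_i(0)\bigr]+o(\beta),
\]
where $\Gamma=h'(\D(0))\D'(0)-e(0)\bar y(0)$ does not depend on $i$. The coefficients of $|\beta|$ for the two signs sum to $(1-e(0))(y_1(0)-y_0(0))>0$. At least one of them is positive.

If no proper gap is optimal, then $V(0)=\Pi_0$. By \eqref{eq:return} and \eqref{eq:payoff}, full discretion gives $V(0)+\eta\gamma\beta+o(\beta)$. This proves the claim when $\gamma\ne0$.

\paragraph{Part 2: expansion.} Suppose that $\gamma=0$ and $V(0)=\Pi_0$. Consider any sequence of biases and menus along which $\beta\to0$ and $\max_\Theta\phi\to0$. We first show that
\begin{equation}\label{eq:small}
z_0^2\le(2k+o(1))\tau,\qquad m=o(\sqrt\ell).
\end{equation}
Every chosen pair has $\alpha\le a(y)$. Taylor's theorem therefore gives $\phi(x)\ge-\frac12a''(\xi)z(x)^2$ for some $\xi$ between $y(x)$ and $v'(x+\beta)$. Chosen mean decisions are bounded, by \eqref{eq:bounds}. Hence $z^2\le C_1\phi$ on $\Theta$ for a constant $C_1$. In particular $z_0\to0$, so at $x=\mu$ we have $-a''(\xi)\to1/k$. This gives the first estimate.

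For the second, fix $\delta>0$. Choose a smooth function $g$ on $\Theta$ that vanishes at both endpoints and satisfies $\int_\Theta(f-g)^2/f\le\delta^2$. Since $\int zg=\int\phi g'$, the Cauchy--Schwarz inequality gives
\[
|m|\le\Bigl|\int_\Theta z(f-g)\Bigr|+\Bigl|\int_\Theta\phi g'\Bigr|\le\delta\sqrt{C_1\ell}+\ell\max_\Theta|g'/f|.
\]
Since $\ell\to0$ and $\delta$ is arbitrary, \eqref{eq:small} follows.

Let $N=\beta^2+\tau+\ell$. By \eqref{eq:return}, $\D_A-\D_0=O(N)$, so $(e-e_0)\D_0=\eta(\D_A-\D_0)+o(N)$. By \eqref{eq:small}, $\beta z_0=O(N)$ and $\beta m=o(N)$. Put $A=(\eta-e_0)(\rho-1)-1$ and $\lambda=1-e_0-\eta$. Substitution in \eqref{eq:payoff} yields
\begin{equation}\label{eq:expand}
\Pi-V(0)=\tfrac12kA\beta^2-\lambda\tau-(1-e_0)\beta z_0-(\eta+e_0)\ell+o(N).
\end{equation}

\paragraph{Part 2: lower bound.} For a gap set, \eqref{eq:lip} gives $0\le\phi\le\tau$. As $\beta,\tau\to0$, the support of $\phi$ shrinks to $\mu$, so $\ell=o(\tau)$. Taking $\beta=0$ in \eqref{eq:expand} shows that $\lambda\ge0$.

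Now fix $s>0$, and offer the gap set with an endpoint at $v'(\mu+\beta)-ks\beta$. For either sign of $\beta$, the tie-breaking rule selects this endpoint. Thus $z_0=-ks\beta$ and $\tau=\frac12ks^2\beta^2+o(\beta^2)$. By \eqref{eq:expand},
\begin{equation}\label{eq:lower}
\liminf_{\beta\to0}\frac{V(\beta)-V(0)}{\beta^2}\ge\frac k2\sup_{s>0}\bigl[A-\lambda s^2+2(1-e_0)s\bigr]=\frac k2\Bigl[A+\frac{(1-e_0)^2}{\lambda}\Bigr].
\end{equation}
Since $(1-e_0)^2-\lambda=\eta-e_0(1-e_0)$, this is the right side of \eqref{eq:limit}. So far we have used only that $\gamma=0$ and that full discretion is optimal.

\paragraph{Part 2: upper bound.} Suppose in addition that no proper gap is optimal. We may assume $\lambda>0$. Take any sequence of nonzero biases tending to zero, with menus whose payoffs are within $|\beta|^3$ of $V(\beta)$. By \eqref{eq:lower}, Lemma~\ref{lem:stable} applies to every subsequence. Hence $\max_\Theta\phi\to0$.

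Fix $0<\delta<\min\{\lambda,\eta+e_0\}$. By \eqref{eq:small} and \eqref{eq:expand}, eventually
\begin{align*}
\Pi-V(0)&\le(\tfrac12kA+\delta)\beta^2-(\lambda-\delta)\tau+(1-e_0)|\beta|\sqrt{2k\tau}\\
&\le\Bigl[\tfrac12kA+\delta+\frac{k(1-e_0)^2}{2(\lambda-\delta)}\Bigr]\beta^2,
\end{align*}
where the second line maximizes over $\tau$. Letting $\delta\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

With quadratic losses, $v(t)=t^2/2$, and \eqref{eq:return} and \eqref{eq:payoff} have no remainders:
\begin{equation}\label{eq:quad}
\D_A=\D_0+\tau-\ell,\qquad \Pi-\Pi_0=(e-e_0)\D_0-(1-e)\tau-e\ell-\beta\bar z-\tfrac12\beta^2.
\end{equation}
Moreover, $\phi(x)$ is the minimum of $\frac12\E[(\tilde y-\beta-x)^2]$ over the lotteries $\tilde y$ in the menu. In particular, $\phi\ge z^2/2$.

The gap set of radius $r$ centered at $\mu+\beta$ has $\tau=r^2/2$ and
\begin{equation}\label{eq:gap}
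\ell(r)=\tfrac12\E[(r-|\theta-\mu|)_+^2],\qquad m(r)=\int_0^r(r-s)[f(\mu+s)-f(\mu-s)]\,ds.
\end{equation}
These quantities, and hence the induced effort, do not depend on $\beta$.

\paragraph{Parts 1 and 2.} Suppose that a gap of radius $r>0$ is optimal at zero bias. As in \citet{BG}, translate it by $\beta$. By \eqref{eq:quad}, the principal receives
\[
V(0)+(1-e)r|\beta|-e\,m(r)\beta-\tfrac12\beta^2.
\]
This exceeds $V(0)$ for all small $\beta\neq0$ with $m(r)\beta\le0$. If $f$ is symmetric, then $m(r)=0$, so both signs work.

If full discretion is optimal and $\eps(e_0)>1$, the right side of \eqref{eq:lower} is positive, so both signs work. If no proper gap is optimal and $\eps(e_0)<1$, the limit in \eqref{eq:limit} is negative. By Lemma~\ref{lem:unbiased}, these cases prove both parts.

\paragraph{Part 3.} We use the following inequality, proved in Appendix~\ref{app:key}.

\begin{lem}[Average displacement]\label{lem:key}
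If losses are quadratic and $f$ is log-concave, then $|m|\sqrt{2\tau}\le2\ell$ for every constant bias and every menu.
\end{lem}

Fix a bias and a menu. Completing the square in \eqref{eq:quad} gives
\begin{equation}\label{eq:square}
\Pi-\Pi_0=(e-e_0)\D_0-R-\tfrac12(\beta+\bar z)^2,
\end{equation}
where
\begin{equation}\label{eq:R}
R=(1-e)\bigl(\tau-\tfrac12z_0^2\bigr)+e\bigl(\ell-\tfrac12m^2\bigr)+\tfrac12e(1-e)(m-z_0)^2.
\end{equation}
All three terms of $R$ are nonnegative. Reduce the first two coefficients to $e(1-e)$, and use $mz_0\le|m|\sqrt{2\tau}\le2\ell$. We obtain
\begin{equation}\label{eq:Rbound}
R\ge e(1-e)(\tau+\ell-mz_0)\ge e(1-e)(\tau-\ell)=e(1-e)(\D_A-\D_0).
\end{equation}

The hypothesis on $\eps$ says that $(1-e)c'(e)/e$ is nondecreasing on $[e_0,1)$. Since $c'(e)=\D_A$ and $c'(e_0)=\D_0$, it follows that for $e>e_0$,
\[
\D_A-\D_0\ge\D_0\,\frac{e-e_0}{e_0(1-e)}.
\]
By \eqref{eq:Rbound}, $R\ge\D_0(e-e_0)e/e_0$. Then \eqref{eq:square} gives
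\begin{equation}\label{eq:global}
\Pi-\Pi_0\le-\frac{\D_0}{e_0}(e-e_0)^2-\tfrac12(\beta+\bar z)^2.
\end{equation}
For $e\le e_0$, the same bound follows from $R\ge0$ and $(e_0-e)/e_0\le1$. Thus $V(\beta)\le\Pi_0=V(0)$ for every $\beta$.

Finally, suppose that $V(\beta)=V(0)$, and take menus whose payoffs at bias $\beta$ tend to $\Pi_0$. By \eqref{eq:global}, $e\to e_0$ and $\bar z\to-\beta$. By \eqref{eq:square}, $R\to0$. By \eqref{eq:R}, $m-z_0\to0$, so $m\to-\beta$, and
\[
\ell-\tfrac12m^2=\E\bigl[\phi(\theta)-\tfrac12z(\theta)^2\bigr]+\tfrac12\E\bigl[(z(\theta)-m)^2\bigr]\to0.
\]
Both integrands are nonnegative. Hence $z\to-\beta$ in $L^2(\Theta)$ and $\phi\to\beta^2/2$ in $L^1(\Theta)$. Choose a smooth $g$ that vanishes at the endpoints of $\Theta$ and has $\int_\Theta g=1$. Taking limits in $\int_\Theta zg=\int_\Theta\phi g'$ gives $\beta=0$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

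Effort plays no role in this proof, and $\mathrm e$ denotes $\exp(1)$. Write $\bar F=1-F$. We use two facts about a log-concave density $f$ on $\R$ with mean $\mu$. Its hazard rate $f/\bar F$ is nondecreasing where $\bar F>0$ \citep{BB}. Also, $\sup f\le\mathrm e\,f(\mu)$ \citep{Fr}.

\paragraph{Normalization.} The claim is trivial if $\tau=0$. Otherwise, translate the decisions so that $\beta=0$. Then translate, reflect, and rescale states and decisions together so that $\mu=0$, $m\le0$, and $\tau=2$. These operations preserve log-concavity and the claimed inequality. We must show that
\[
J:=2(\ell+m)=2\E[\phi(\theta)-\phi'(\theta)]\ge0.
\]

\paragraph{Reduction to a cap.} Integration by parts gives $J=2\int\phi\,d\nu$. Here $d\nu=f\,dx+df$ is a finite signed measure, which includes the jumps of $f$ at $\lo$ and $\hi$. We have $d\nu=\mathrm e^{-x}\,d(\mathrm e^xf(x))$, and $\mathrm e^xf(x)$ is log-concave. Let $x^*$ be a maximizer of this function. Then $\nu\ge0$ on $(-\infty,x^*)$ and $\nu\le0$ on $(x^*,\infty)$.

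The uninformed agent's payoff is $u=-2$, and the associated gap is $(-2,2)$. Apply Lemma~\ref{lem:cross}(iii) with $t^*=x^*$. Replacing the menu by the resulting $S(-2,q)$ weakly lowers $\phi$ below $x^*$, preserves $\phi(x^*)$, and weakly raises $\phi$ above $x^*$. It therefore weakly lowers $J$.

Let $J(q)$ be the value of $J$ for $S(-2,q)$. It suffices to show that this continuous function is nonnegative. When $|q|\ge2$, the informed agent's decision is almost surely deterministic, so $J(q)=\E[z(\theta)^2+2z(\theta)]$.

If $q\le-2$, then $z(\theta)=-(\theta-q)_+$. Thus $m\le q\le-2$, and $J(q)\ge m^2+2m\ge0$.

If $|q|<2$, then $\phi(x)=x^2/2-qx+2$ for $x>0$, while for $x<0$ the loss does not depend on $q$. If $q>2$, the cap affects only states $x>q$, where $z(x)=q-x$. Differentiating gives
\begin{equation}\label{eq:Jprime}
J'(q)=2\Bigl[\bar F(s)-\int_s^\infty\bar F(x)\,dx\Bigr],\qquad
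s=\begin{cases}0&\text{if }|q|<2,\\ q&\text{if }q>2.\end{cases}
\end{equation}

\paragraph{High hazard rate.} Suppose that $f(0)\ge\bar F(0)$. Then $f\ge\bar F$ on $[0,\infty)$. By \eqref{eq:Jprime}, $J$ is nondecreasing on $[-2,\infty)$, and we are done.

\paragraph{Low hazard rate.} Suppose that $f(0)<\bar F(0)$. Since $J$ is affine on $[-2,2]$, it remains only to consider $q\ge2$. Here $z(x)$ equals $-2-x$ on $(-2,0)$, equals $2-x$ on $(0,2)$, equals $q-x$ on $(q,\infty)$, and is zero almost everywhere else. States above $q+2$ contribute a nonnegative amount to $J(q)$. Hence $J(q)\ge X-Y-Z$, where
\begin{gather*}
X=\int_0^2(2-s)(4-s)f(s)\,ds,\\
Y=\int_0^2s(2-s)f(-s)\,ds,\qquad Z=\int_0^2s(2-s)f(q+s)\,ds.
\end{gather*}
The weight in $X$ has integral $20/3$. The weight in $Y$ and $Z$ has integral $4/3$.

First suppose that $f(2)\ge f(0)$. By log-concavity, $f\ge f(0)$ on $[0,2]$ and $f\le f(0)$ on $(-\infty,0]$. Using $\sup f\le\mathrm e f(0)$ to bound $Z$, we get
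\[
X-Y-Z\ge\tfrac13(20-4-4\mathrm e)f(0)>0.
\]

Now suppose that $f(2)<f(0)$. By log-concavity, $f\ge f(2)$ on $[0,2]$ and $f\le f(2)$ on $[2,\infty)$. Thus $Z\le\frac43f(2)\le X/5$. We finish by showing that $Y\le4X/5$.

We have $\nu((0,\infty))=\bar F(0)-f(0)>0$, so $x^*>0$. The function $s\mapsto\nu((0,s])$ starts at zero, is nondecreasing below $x^*$, is nonincreasing from $x^*$ on, and has a positive limit. It is therefore nonnegative. Integrating by parts,
\[
X-4f(0)=\int_{(0,2]}(2-s)^2\,d\nu(s)=\int_0^22(2-s)\,\nu((0,s])\,ds\ge0.
\]
Since $x^*>0$, we also have $f(-s)\le\mathrm e^sf(0)$ for $s\ge0$. Use this bound on $[0,1]$, and use $\sup f\le\mathrm ef(0)$ on $[1,2]$:
\[
\frac{Y}{f(0)}\le\int_0^1s(2-s)\mathrm e^s\,ds+\mathrm e\int_1^2s(2-s)\,ds=(4-\mathrm e)+\frac{2\mathrm e}3<\frac{16}5.
\]
Hence $Y\le\frac{16}5f(0)\le4X/5$, as required. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

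\paragraph{Part 1.} Use the notation in \eqref{eq:gap}, and let $\D(r)=\D_0+r^2/2-\ell(r)$. The functions $\ell$ and $\D$ are continuous and strictly increasing, and $\ell$ is unbounded. By \eqref{eq:quad}, an optimal radius at zero bias minimizes
\begin{equation}\label{eq:radius}
\ell(r)+\bigl(1-\hat e(\D(r))\bigr)\D(r).
\end{equation}
Since $f$ is strictly increasing, we can fix a small $r^*>0$ with $m(r^*)>0$ and $\ell(r^*)<\D_0$.

Choose smooth bijections $\hat e_j\colon[0,\infty)\to[0,1)$, with positive derivatives, that converge to $0$ below $\D(r^*)$ and to $1$ above $\D(r^*)$. Each is induced by an admissible cost function. By including a short, steep rise at $\D_0$, we can ensure that $\D_0\hat e_j'(\D_0)>1$. Then \eqref{eq:old} holds.

Let $r_j$ be any optimal radius for $\hat e_j$, and let $e_j$ be the induced effort. Comparison with radii just above $r^*$ shows that the minimum of \eqref{eq:radius} has limit superior at most $\ell(r^*)$. Thus $r_j$ is bounded, and every limit point $(r,e)$ of $(r_j,e_j)$ satisfies
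\[
\ell(r)+(1-e)\D(r)\le\ell(r^*).
\]
If $r<r^*$, then $e=0$ and the left side is at least $\D_0$, a contradiction. Hence $r\ge r^*$, which forces $r=r^*$ and $e=1$. We may therefore fix $j$ so large that every optimal radius, with its effort, satisfies
\begin{equation}\label{eq:wrong}
e\,m(r)>(1-e)r.
\end{equation}

For this cost function, suppose that $V(\beta_n)\ge V(0)$ along a sequence $\beta_n\downarrow0$. Choose menus with payoffs at least $V(0)-\beta_n^2/2$. By \eqref{eq:quad}, each payoff equals $-\beta_n\bar z_n-\beta_n^2/2$ plus the payoff from offering the same menu, translated by $-\beta_n$, to an unbiased agent. The latter is at most $V(0)$, so $\bar z_n\le0$. Thus
\[
e_nm_n\le(1-e_n)\sqrt{2\tau_n}.
\]
By Lemma~\ref{lem:stable}, along a subsequence $\phi_n$ converges uniformly to the loss function of an optimal gap set, of radius $r$ say. Then $\tau_n$ and $e_n$ converge to the corresponding values. Since $f$ is affine, integration by parts in $m_n=-\int\phi_n'f$ gives $m_n\to m(r)$. In the limit, we contradict \eqref{eq:wrong}.

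\paragraph{Part 2.} First let $\theta=\pm1$ with equal probabilities. An unbiased agent with full discretion gives the principal $\frac12\hat e(\frac12)$. Offer instead the set $\{-1,-s,1\}$, where $0<s<1/2$, to an agent with bias $1/4$. His unique choice is $\theta$ if he is informed and $-s$ if he is not. His effort and the principal's payoff are
\[
e=\hat e\bigl(\tfrac12+\tfrac s4+\tfrac{s^2}2\bigr),\qquad \Pi=\tfrac12e-\tfrac12(1-e)s^2.
\]
Since $\hat e'(\frac12)>0$, this payoff exceeds $\frac12\hat e(\frac12)$ for small $s$.

Fix such an $s$. Approximate the two-point prior weakly by symmetric, continuous, positive densities on $[-2,2]$. The players' state-by-state payoffs under both arrangements are bounded and are continuous at $\pm1$. The strict comparison therefore holds for some approximating density. If full discretion is optimal for an unbiased agent under this density, the bias $1/4$ is beneficial. If it is not, a proper gap is optimal, and Theorem~\ref{thm:general} supplies a beneficial bias. \qed

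\end{document}
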